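# A Short Proof of the Worst-Case Bounds for Temporal Difference and Residual Gradient with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2008) bounded the squared temporal differences of TD\*(0) and the squared prediction errors of residual gradient (RG) on arbitrary sequences of observations, using a separate eigenvalue analysis for each algorithm. This paper derives all four of Li's theorems, with the same step-sizes and constants, from one elementary inequality. Both algorithms are treated as gradient descent with an inexact error signal, and the proof needs only a telescoping sum, the triangle inequality, and a difference of squares. The argument also lowers the leading constant for TD\*(0) from $(1+2\gamma)^2/(1-\gamma)^2$ to $1/(1-\gamma^2)$, where $\gamma$ is the discount factor. A one-dimensional example shows that this constant is optimal.

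## 1. Introduction

A reinforcement-learning agent often has to estimate the discounted reward that a fixed policy will collect, a task called *policy evaluation*. Two standard methods are *temporal difference* (TD) learning (Sutton, 1988) and *residual gradient* (Baird, 1995). Either can be judged by how far its predictions are from the actual returns, or by how well successive predictions agree.

Li (2008) compared the methods under both criteria, with linear function approximation and no statistical assumptions. Two of the four bounds needed for this comparison were already known. Li's main results, Theorems 3.1–3.4 of that paper, supply the other two, each in an untuned and a tuned form. Their proofs estimate the largest eigenvalues of two $T\times T$ matrices, where $T$ is the length of the sequence. The estimates take four spectral lemmas, the explicit inverse of a Toeplitz matrix, and the theorems of Geršgorin, Weyl, and Rayleigh–Ritz.

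We replace both analyses with a single argument that uses no matrices. The idea is to compare the error signal that drives the learner with the error it would see if a fixed weight vector supplied its targets. The two signals satisfy one norm inequality, Eqn 5 below, which reduces the problem to a scalar calculation. For TD\*(0), the returns never enter the proof. This avoids the inverse matrix that converts temporal differences into prediction errors, and it leads to the optimal leading constant.

## 2. Preliminaries

Vectors are written in bold, and $\|\cdot\|$ is the Euclidean norm. A scalar sequence $a_1,\dots,a_T$ is identified with a vector $\mathbf a$. Its *shift* is $\mathbf a^+=(a_2,\dots,a_T,0)$, so $\|\mathbf a^+\|\le\|\mathbf a\|$.

### 2.1. The Sequential Online Learning Model

We use the model of Schapire and Warmuth (1996). The inputs $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^k$ and rewards $r_1,\dots,r_T\in\mathbb R$ are arbitrary, except that $\|\mathbf x_t\|\le X$ for a known $X>0$. Both are zero after time $T$. At time $t$ the learner predicts $\mathbf w_t^\top\mathbf x_t$, sees $r_t$ and $\mathbf x_{t+1}$, and moves to $\mathbf w_{t+1}=\mathbf w_t+\Delta\mathbf w_t$. The initial vector $\mathbf w_1$ is arbitrary.

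For $\gamma\in[0,1)$, the *return*, *prediction error*, and *temporal difference* are

$$y_t=\sum_{\tau\ge t}\gamma^{\tau-t}r_\tau,\qquad e_t=y_t-\mathbf w_t^\top\mathbf x_t,\qquad d_t=r_t+\gamma\mathbf w_t^\top\mathbf x_{t+1}-\mathbf w_t^\top\mathbf x_t .$$

The two losses are $\ell_{\mathcal P}=\|\mathbf e\|^2$ and $\ell_{\mathcal{TD}}=\|\mathbf d\|^2$.

### 2.2. Previous Work

Cesa-Bianchi et al. (1996) analyzed online gradient descent with the squared distance to a fixed vector as a potential. Their results bound $\ell_{\mathcal{TD}}$ for RG. Schapire and Warmuth (1996) introduced TD\*(0) and used the same potential to bound its $\ell_{\mathcal P}$. Li (2008), the closest work to ours, treated the remaining two cases. From these papers we keep the potential, the auxiliary sequence $\mathbf f$ of Subsection 2.3, and the method of tuning step-sizes.

Sun and Bagnell (2015; 2016) obtained prediction-error guarantees for stable no-regret minimizers of the Bellman residual, and for mirror descent on a TD loss. They too pass from residuals to prediction errors by using the fact that consecutive predictors are close. Their results cover more learners but, to our knowledge, give neither Li's finite-$T$ constants nor a bound on $\ell_{\mathcal{TD}}$ for TD\*(0). Scherrer (2010) unified TD and residual minimization in another sense, through their limiting solutions on Markov chains.

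Our viewpoint also has precedents outside reinforcement learning. Relative and absolute errors in a gradient are classical notions (Polyak, 1987), and Rupp and Sayed (1996) gave deterministic energy arguments for gradient algorithms driven by a filtered error. The proofs below do not rely on any result from the works cited.

### 2.3. Algorithms

With step-size $\eta>0$, TD(0) uses $\Delta\mathbf w_t=\eta d_t\mathbf x_t$. Its variant TD\*(0) uses

$$\Delta\mathbf w_t=\frac{\eta d_t\mathbf x_t}{1-\gamma\eta\,\mathbf x_t^\top\mathbf x_{t+1}},\tag{1}$$

and RG uses $\Delta\mathbf w_t=\eta d_t(\mathbf x_t-\gamma\mathbf x_{t+1})$. All our step-sizes satisfy $\eta X^2\le1$, so the denominator in Eqn 1 is positive.

For any algorithm, the temporal difference between the predictions actually made is

$$f_t=r_t+\gamma\mathbf w_{t+1}^\top\mathbf x_{t+1}-\mathbf w_t^\top\mathbf x_t=d_t+\gamma\,\Delta\mathbf w_t^\top\mathbf x_{t+1}.\tag{2}$$

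Substituting Eqn 1 gives $f_t=d_t/(1-\gamma\eta\,\mathbf x_t^\top\mathbf x_{t+1})$ for TD\*(0). Its update is therefore $\Delta\mathbf w_t=\eta f_t\mathbf x_t$.

## 3. Main Results

After fixing the form of the bounds, we prove one inequality that holds for both algorithms. Li's theorems follow by substitution, and we keep their original numbers.

### 3.1. Evaluation Criterion

Fix any $\mathbf u\in\mathbb R^k$ and let $R=\|\mathbf w_1-\mathbf u\|$. Replacing $\mathbf w_t$ by $\mathbf u$ in Subsection 2.1 defines $\mathbf e^{\mathbf u}$, $\mathbf d^{\mathbf u}$, $\ell^{\mathbf u}_{\mathcal P}$, and $\ell^{\mathbf u}_{\mathcal{TD}}$.

A parameter $c>0$ will determine the step-size. Put $\theta=X^2/(X^2+c)\in(0,1)$. Our bounds are multiples of the increasing function

$$B_c(L)=\frac{X^2R^2}{\theta}+\frac{L}{1-\theta}=(X^2+c)\Big(R^2+\frac Lc\Big).\tag{3}$$

If positive upper bounds $\bar L\ge L$ and $W\ge R$ are known, expanding the product gives

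$$B_c(L)\le L+2XW\sqrt{\bar L}+X^2R^2\qquad\text{for } c=X\sqrt{\bar L}/W.\tag{4}$$

### 3.2. One Bound for Both Algorithms

Both updates have the form $\Delta\mathbf w_t=\eta g_t\mathbf z_t$. The table identifies $g_t$ and $\mathbf z_t$, and defines constants $Z$ and $\beta$.

| | $g_t$ | $\mathbf z_t$ | $Z$ | $\beta$ |
|---|---|---|---|---|
| TD\*(0) | $f_t$ | $\mathbf x_t$ | $X$ | $\gamma$ |
| RG | $d_t$ | $\mathbf x_t-\gamma\mathbf x_{t+1}$ | $(1+\gamma)X$ | $0$ |

In each row, $\|\mathbf z_t\|\le Z$ and $(1+\beta)Z=(1+\gamma)X$.

Let $p_t=(\mathbf u-\mathbf w_t)^\top\mathbf z_t$. This is the error signal that gradient descent would use if its target were $\mathbf u^\top\mathbf z_t$. Directly from the definitions, and since $\mathbf x_{T+1}=\mathbf 0$,

$$\mathbf g-\mathbf p=\mathbf d^{\mathbf u}-\gamma\mathbf p^+\ \text{ for TD}^*(0),\qquad \mathbf g-\mathbf p=\mathbf d^{\mathbf u}\ \text{ for RG}.$$

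Writing $P=\|\mathbf p\|$ and $N=\|\mathbf d^{\mathbf u}\|$, we have in both cases

$$\|\mathbf g-\mathbf p\|\le\beta P+N.\tag{5}$$

We now estimate $\mathbf g^\top\mathbf p$ from above and below. Expanding the square gives

$$\|\mathbf w_{t+1}-\mathbf u\|^2\le\|\mathbf w_t-\mathbf u\|^2-2\eta g_tp_t+\eta^2Z^2g_t^2,$$

and summing over $t$ yields the upper estimate

$$2\,\mathbf g^\top\mathbf p\le R^2/\eta+\eta Z^2\|\mathbf g\|^2.\tag{6}$$

For the lower estimate, let $G=(1+\beta)P+N$. Eqn 5 shows that $\|\mathbf g\|\le G$, and also that

$$\begin{aligned}
(1+\beta)\big(2\,\mathbf g^\top\mathbf p-\|\mathbf g\|^2\big)&=(1+\beta)\big(P^2-\|\mathbf g-\mathbf p\|^2\big)\\
&\ge(1+\beta)\big(P^2-(\beta P+N)^2\big)\\
&=(1-\beta)G^2-2NG\\
&\ge(1-\beta)\theta\,\|\mathbf g\|^2-\frac{N^2}{(1-\beta)(1-\theta)}.
\end{aligned}\tag{7}$$

The third line factors the difference of squares as $G\,((1-\beta)P-N)$ and substitutes $(1+\beta)P=G-N$. The fourth uses $2NG\le aG^2+N^2/a$ with $a=(1-\beta)(1-\theta)$, and then $G\ge\|\mathbf g\|$.

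Choose $\eta=\theta/((1+\beta)Z^2)$. Multiplied by $1+\beta$, the right side of Eqn 6 becomes $(1+\gamma)^2X^2R^2/\theta+\theta\|\mathbf g\|^2$. Comparing with Eqn 7 gives

$$(1+\beta-\beta\theta)\,\|\mathbf g\|^2\le(1+\gamma)^2B_c(L_0),\qquad L_0=\frac{\ell^{\mathbf u}_{\mathcal{TD}}}{(1+\gamma)^2(1-\beta)}.\tag{8}$$

Finally, $\mathbf g$ is one of $\mathbf d$ and $\mathbf f$, and Eqn 2 shows that the other is close to it:

$$|f_t-d_t|\le\gamma\eta ZX\,|g_t|=\frac{\gamma\theta}{1+\gamma}\,|g_t|.$$

Both vectors thus have norm at most $\frac{1+\gamma+\gamma\theta}{1+\gamma}\|\mathbf g\|$. With Eqn 8 and $0<\theta<1$, this proves the following.

**Proposition.** *For any $c>0$, run TD\*(0) with $\eta=\frac1{(1+\gamma)(X^2+c)}$, or RG with $\eta=\frac1{(1+\gamma)^2(X^2+c)}$. Then, for every $\mathbf u$,*

$$\max\{\|\mathbf d\|^2,\|\mathbf f\|^2\}\le\frac{(1+\gamma+\gamma\theta)^2}{1+\beta-\beta\theta}\,B_c(L_0)\le(1+2\gamma)^2B_c(L_0).\tag{9}$$

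### 3.3. Squared Temporal Differences of TD\*(0)

Here $\beta=\gamma$, so $L_0\le\ell^{\mathbf u}_{\mathcal{TD}}/(1-\gamma)^2$. Eqn 9 gives

$$\ell_{\mathcal{TD}}\le(1+2\gamma)^2\,B_c\!\left(\frac{\ell^{\mathbf u}_{\mathcal{TD}}}{(1-\gamma)^2}\right).\tag{10}$$

The case $c=(1-\gamma)^{-2}$ is the first theorem.

**Theorem 3.1 (Li, 2008).** *With $\eta=\big[(1+\gamma)(X^2+(1-\gamma)^{-2})\big]^{-1}$, TD\*(0) satisfies, for every $\mathbf u$,*

$$\ell_{\mathcal{TD}}\le(1+2\gamma)^2\Big(X^2+\frac1{(1-\gamma)^2}\Big)\big(\ell^{\mathbf u}_{\mathcal{TD}}+\|\mathbf w_1-\mathbf u\|^2\big).$$

**Theorem 3.2 (Li, 2008).** *Given $E,W>0$, run TD\*(0) with $\eta=\big[(1+\gamma)\big(X^2+\frac{X\sqrt E}{W(1-\gamma)}\big)\big]^{-1}$. Whenever $\ell^{\mathbf u}_{\mathcal{TD}}\le E$ and $\|\mathbf w_1-\mathbf u\|\le W$,*

$$\ell_{\mathcal{TD}}\le(1+2\gamma)^2\left(\frac{\ell^{\mathbf u}_{\mathcal{TD}}}{(1-\gamma)^2}+\frac{2XW\sqrt E}{1-\gamma}+X^2\|\mathbf w_1-\mathbf u\|^2\right).$$

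*Proof.* Apply Eqn 4 to Eqn 10 with $\bar L=E/(1-\gamma)^2$. □

### 3.4. Squared Prediction Errors of RG

Since $r_t=y_t-\gamma y_{t+1}$, we have $\mathbf f=\mathbf e-\gamma\mathbf e^+$ and $\mathbf d^{\mathbf u}=\mathbf e^{\mathbf u}-\gamma(\mathbf e^{\mathbf u})^+$. By the triangle inequality,

$$(1-\gamma)\|\mathbf e\|\le\|\mathbf f\|,\qquad\|\mathbf d^{\mathbf u}\|\le(1+\gamma)\|\mathbf e^{\mathbf u}\|.\tag{11}$$

Here $\beta=0$, so the second inequality says $L_0\le\ell^{\mathbf u}_{\mathcal P}$. The first, with Eqn 9, then gives

$$\ell_{\mathcal P}\le\frac{(1+2\gamma)^2}{(1-\gamma)^2}\,B_c(\ell^{\mathbf u}_{\mathcal P}).\tag{12}$$

The case $c=1$ is the next theorem.

**Theorem 3.3 (Li, 2008).** *With $\eta=\big[(1+\gamma)^2(X^2+1)\big]^{-1}$, RG satisfies, for every $\mathbf u$,*

$$\ell_{\mathcal P}\le\frac{(1+2\gamma)^2(X^2+1)}{(1-\gamma)^2}\big(\ell^{\mathbf u}_{\mathcal P}+\|\mathbf w_1-\mathbf u\|^2\big).$$

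**Theorem 3.4 (Li, 2008).** *Given $E,W>0$, run RG with $\eta=\big[(1+\gamma)^2(X^2+X\sqrt E/W)\big]^{-1}$. Whenever $\ell^{\mathbf u}_{\mathcal P}\le E$ and $\|\mathbf w_1-\mathbf u\|\le W$,*

$$\ell_{\mathcal P}\le\frac{(1+2\gamma)^2}{(1-\gamma)^2}\big(\ell^{\mathbf u}_{\mathcal P}+2XW\sqrt E+X^2\|\mathbf w_1-\mathbf u\|^2\big).$$

*Proof.* Apply Eqn 4 to Eqn 12 with $\bar L=E$. □

Theorems 3.2 and 3.4 extend to $E=0$ or $W=0$. Apply them with $E+\varepsilon$ and $W+\varepsilon$ and let $\varepsilon\to0$: the step-sizes converge, and the losses are continuous in $\eta$.

### 3.5. Discussion

The proof of Li's theorems is now complete. To match their constants we weakened Eqn 9, and keeping its first inequality gives more at the same step-sizes.

**Theorem 3.5.** *Fix $\gamma$, $X$, and $W$, and let $E\to\infty$. Under the hypotheses of Theorems 3.2 and 3.4, respectively,*

$$\ell_{\mathcal{TD}}\le\frac{\ell^{\mathbf u}_{\mathcal{TD}}}{1-\gamma^2}+O(\sqrt E)\ \text{ for TD}^*(0),\qquad \ell_{\mathcal P}\le\frac{(1+\gamma)^2}{(1-\gamma)^2}\,\ell^{\mathbf u}_{\mathcal P}+O(\sqrt E)\ \text{ for RG}.$$

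*Proof.* In both cases $\theta=\Theta(E^{-1/2})$ and $L_0=O(E)$. By Eqn 3, the middle expression in Eqn 9 is $\frac{(1+\gamma)^2}{1+\beta}L_0+O(\sqrt E)$, which equals $\ell^{\mathbf u}_{\mathcal{TD}}/(1-\beta^2)+O(\sqrt E)$. For TD\*(0) this is the claim. For RG, apply Eqn 11. □

Table 1 shows the resulting comparison. Its two older entries are reproved in the appendix.

*Table 1.* Coefficient of the comparator's loss in the tuned bounds.

| Algorithm and loss | As listed by Li (2008) | This paper |
|---|---|---|
| TD\*(0), $\ell_{\mathcal P}$ | $1/(1-\gamma^2)$ | unchanged |
| TD\*(0), $\ell_{\mathcal{TD}}$ | $(1+2\gamma)^2/(1-\gamma)^2$ | $1/(1-\gamma^2)$ |
| RG, $\ell_{\mathcal P}$ | $(1+2\gamma)^2/(1-\gamma)^2$ | $(1+\gamma)^2/(1-\gamma)^2$ |
| RG, $\ell_{\mathcal{TD}}$ | $1$ | unchanged |

The ordering Li found is preserved: TD has the better guarantee for prediction errors, and RG for temporal differences. The second gap is much smaller than the earlier bounds indicated. At $\gamma=0.9$, the coefficient for TD\*(0) falls from $784$ to about $5.3$.

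## 4. An Example

The following sequence shows that no step-size improves the coefficient $1/(1-\gamma^2)$ in Theorem 3.5. Take $k=1$, $X=1$, $w_1=0$, and $u=-1$. For $n\ge2$, repeat $m$ times the block of length $n$ with

$$\text{inputs }(0,\gamma,\gamma^2,\dots,\gamma^{n-1})\qquad\text{and rewards }(1,0,\dots,0).$$

While $w_t=0$ we have $d_tx_t=r_tx_t=0$. Hence neither TD(0) nor TD\*(0) ever moves, and $\ell_{\mathcal{TD}}=m$.

The comparator has $d^u_t=r_t+x_t-\gamma x_{t+1}$. This equals $(1-\gamma^2)\gamma^{j-1}$ at position $j<n$ of a block and $\gamma^{n-1}$ at position $n$. Summing the squares gives

$$\ell^u_{\mathcal{TD}}=m\,(1-\gamma^2+\gamma^{2n}).$$

Set $W=1$ and $E=\ell^u_{\mathcal{TD}}$, and let first $m$ and then $n$ tend to infinity. Any bound $\ell_{\mathcal{TD}}\le C\,\ell^u_{\mathcal{TD}}+o(E)$ for either algorithm must then have $C\ge1/(1-\gamma^2)$.

## 5. Conclusion

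TD\*(0) and RG are both gradient descent with an inexact error signal. The absolute error is the comparator's temporal difference, and the relative error is at most $\gamma$ for TD\*(0) and zero for RG. This description suffices to prove Li's four theorems without spectral analysis. It also determines the optimal leading constant for the temporal differences of TD\*(0), which answers Li's question about matching lower bounds in that case. We do not claim that the prediction-error constant for RG is optimal, and we have not treated TD($\lambda$) for $\lambda>0$.

## A. Proofs of the Two Older Bounds

These results are not used above. They are included so that every entry of Table 1 is proved here.

**Lemma A.1 (Schapire & Warmuth, 1996).** *With $\eta=1/(X^2+c)$, TD\*(0) satisfies $(1-\gamma^2)\ell_{\mathcal P}\le B_c(\ell^{\mathbf u}_{\mathcal P})$.*

*Proof.* We have $\mathbf e=\mathbf p+\mathbf e^{\mathbf u}$, $\|\mathbf f-\mathbf e\|\le\gamma\|\mathbf e\|$, and $\eta X^2=\theta$. Eqn 6 does not depend on the later choice of $\eta$, so

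$$\|\mathbf f\|^2+(1-\gamma^2)\|\mathbf e\|^2\le2\,\mathbf f^\top\mathbf e\le\frac{X^2R^2}{\theta}+\theta\|\mathbf f\|^2+2\,\mathbf f^\top\mathbf e^{\mathbf u}.$$

The last term is at most $(1-\theta)\|\mathbf f\|^2+\ell^{\mathbf u}_{\mathcal P}/(1-\theta)$. □

**Lemma A.2 (after Cesa-Bianchi et al., 1996).** *With $\eta=1/((1+\gamma)^2(X^2+c))$, RG satisfies $\ell_{\mathcal{TD}}\le(1+\gamma)^2B_c\big(\ell^{\mathbf u}_{\mathcal{TD}}/(1+\gamma)^2\big)$.*

*Proof.* This is Eqn 8 with $\beta=0$ and $\mathbf g=\mathbf d$. □

Applying Eqn 4 to the two lemmas gives the first and last rows of Table 1.
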